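\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\medskip\noindent{\it Proof. }}{$\blacksquare$\medskip}

\begin{document}

\title{Initial-Value Privacy of Linear Networks with Secret Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the initial values of a linear network stay private when the eavesdropper does not know the edge weights. We consider strongly connected networks with self-loops, positive weights and Gaussian noises. Either all nodes have the same process noise level, or the weights are consensus weights and the levels vary between nodes. The eavesdropper knows the topology and the output distribution, as it would after infinitely many runs from one initial state. We give a combinatorial condition under which, for almost all weights and noise levels, the outputs determine all weights and all initial values up to an automorphism of the network. Every bidirectional triangle-free network satisfies it, even if only one node is measured. Under this condition, and for distinct initial values, a node is private if and only if it is moved by an automorphism fixing the measured and the publicly disclosed nodes. For random networks with one measured node and generic parameters, we then prove a sharp transition at edge density $1/2$. Between the connectivity threshold and $1/2-\varepsilon$, with high probability no node is private. Above $1/2+\varepsilon$, with high probability every unmeasured node is private as long as one other unmeasured node is undisclosed.
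\end{abstract}

\section{Introduction}

The initial states of a network are often the data that its users wish to hide, such as the inputs of a consensus algorithm. A standard protection is to inject noise \cite{HMD,MM}. Wang, Manchester, Trumpf and Shi \cite{WMTS} asked what protection remains when an eavesdropper records infinitely many runs from the same initial state, and called it intrinsic initial-value privacy. They proved that it is equivalent to unobservability. They also proved that the privacy of one node, given a set of disclosed initial values, is a generic property of the topology, and they asked for topological conditions.

In that theory the eavesdropper knows every weight. A strongly connected network with self-loops is generically observable from any one node \cite{Lin}, so it then has no intrinsic privacy. Local gains and noise levels, however, are rarely published, and one may hope that their secrecy restores privacy. Without process noise the hope is reasonable: the trajectory of one node in an $n$-node network is described by $2n$ numbers, while the weights and initial values are more numerous.

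We show that process noise changes this. The noise starts to accumulate at time zero, so the output is not stationary, and its covariance carries about $n^2/2$ numbers even at a single node. It determines the noise-normalized state matrix up to an orthogonal change of coordinates. Privacy thus depends on whether a generic matrix can be rotated into another matrix with the same zero pattern. This is a global rigidity problem, and most of the paper is devoted to it.

Our results concern strongly connected networks with self-loops and positive weights, under the two noise models of Section 2.
\begin{itemize}
\item We introduce a combinatorial condition, called transparency, under which signed permutations are the only such rotations (Theorem \ref{th:rigid}). For generic parameters, this gives a necessary and sufficient topological condition for the privacy of each node of a transparent network, with any disclosure set (Theorem \ref{th:priv}).
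\item Every bidirectional triangle-free network is transparent, whatever its size and whichever node is measured (Corollary \ref{cor:tf}). This covers all trees, grids, hypercubes and bipartite networks.
\item In large random networks with one measured node and generic parameters, secret weights protect no node below density $1/2$ and every unmeasured node above it (Theorem \ref{th:random}).
\end{itemize}
These are identifiability results. We do not bound the number of runs or the computation that an attack needs.

Section 2 states the problem. Section 3 describes the information in the outputs of a general network. Section 4 gives the topological conditions, and Section 5 concludes. The proofs are in the Appendix.

\medskip\noindent{\bf Notations}. The identity matrix is $\Id$, the all-one vector is $\mathbf 1$, and $e_i$ is the $i$-th unit vector. We write $[K,B]=KB-BK$. For an index set $I$, $\R^I$ is the coordinate subspace spanned by $e_i$, $i\in I$. For $S\subset\{1,\ldots,n\}$, $\mathcal O_S$ is the group of orthogonal matrices $Q$ with $Qe_s=e_s$ for all $s\in S$, and $\mathcal K_S$ is the space of skew-symmetric matrices $K$ with $Ke_s=0$ for all $s\in S$.

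\section{Problem Statement}

\subsection{Initial-Value Privacy with Secret Weights}

Let $G=(V,E)$ be a strongly connected directed graph on $V=\{1,\ldots,n\}$, $n\ge2$, with a self-loop at every node. A matrix position $(i,j)$ is \emph{free} if $(j,i)\in E$, and is a \emph{zero position} otherwise. Let $L_G$ be the space of matrices that vanish at the zero positions, and let $L_G^+$ consist of those whose free entries are positive. Two distinct nodes are \emph{adjacent} if some edge joins them, and \emph{mutual} if edges join them in both directions. The graph is \emph{bidirectional} if adjacent nodes are always mutual.

Let $S\ne\emptyset$ be the set of measured nodes, and let $C$ have rows $e_s^\top$, $s\in S$. The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+\nu_t,\qquad y_t=Cx_t+\omega_t,\qquad t=0,\ldots,T,
\end{equation}
with $A\in L_G^+$, $T\ge n+1$ and $x_0$ deterministic. The noises $\nu_t\sim\mathcal N(0,\Sigma)$ and $\omega_t\sim\mathcal N(0,R)$ are all independent, with $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2)>0$ and $R\ge0$. Rescaling an unmeasured state, together with its weights and its noise level, leaves the outputs unchanged. Each of the following two models removes this freedom.
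\begin{itemize}
\item[(M1)] The weights are arbitrary and $\Sigma=\sigma^2\Id$.
\item[(M2)] The weights satisfy $A\mathbf 1=\mathbf 1$ and the levels $\sigma_i$ are arbitrary.
\end{itemize}
A \emph{configuration} is a tuple $\theta=(A,\Sigma,R,x_0)$. ``Almost all'' refers to Lebesgue measure on the parameters of the chosen model.

The eavesdropper knows $G$, $S$ and the model, but no part of $\theta$. From infinitely many runs it learns the distribution of $(y_0,\ldots,y_T)$. Let $\mathcal X(\theta)$ be the set of initial states of all configurations that have the same output distribution as $\theta$. The following definition adapts that of \cite{WMTS}.

\begin{definition}
Let $P\subset V$ be a public disclosure set. Node $i\notin P$ is \emph{private} with respect to $P$ at $\theta$ if some $x_0'\in\mathcal X(\theta)$ has $x'_{i,0}\ne x_{i,0}$ and $x'_{j,0}=x_{j,0}$ for all $j\in P$.
\end{definition}

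\subsection{An Illustrative Example}

\noindent{\bf Example 1}. Take (M1) with $n=3$ and $S=\{1\}$.

(a) Let $G$ be the bidirectional path $1$--$2$--$3$. If there were no process noise, rescaling nodes $2$ and $3$ would hide both initial values, provided they are nonzero. With process noise, the eavesdropper computes
\[
g_{tu}=\Cov(y_{t+1},y_{u+1})-\Cov(y_t,y_u)=\sigma^2e_1^\top A^t(A^\top)^ue_1 .
\]
Now $g_{00}=\sigma^2$, $g_{10}=\sigma^2a_{11}$ and $g_{11}=\sigma^2(a_{11}^2+a_{12}^2)$ give the row $e_1^\top A$. Likewise $g_{20},g_{21},g_{22}$ give the row $e_1^\top A^2$. The means of $y_0,y_1,y_2$ then give $x_0$. The noise has destroyed the privacy of both unmeasured nodes.

(b) Let $G$ be the bidirectional triangle. A small rotation of the coordinates $2$ and $3$ preserves the positivity of the weights and the distribution of the noise. For almost all $x_0$, both nodes are private with respect to $P=\emptyset$. $\blacksquare$

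\medskip
The elimination in (a) works because each step reaches only one new node. It does not extend to a grid, for instance.

\subsection{Related Works}

The privacy analysis of \cite{WMTS} and the reconstruction attack of \cite{ECB} assume known weights. Secret weights are used for protection in \cite{RGW,Wang}. There they are random and time-varying, so those protocols lie outside our model. The authors of \cite{LHHD} study the privacy of the topology, and leave observers with knowledge of sparsity to future work. The ambiguity of a network that is passively and partially measured is studied in \cite{GL}.

In network identification, the graph conditions of \cite{HGB,WTC} start from input-output transfer functions. Here no input is available to the eavesdropper. Identification from unmeasured noise is studied in \cite{GW,HYG} through the stationary spectrum. At one node this spectrum has only $O(n)$ parameters, and \cite{HYG} recovers the structure among the measured states. The results of \cite{Geiger} on autoregressions allow at most as many hidden as measured components. Our setting has repeated runs from a fixed state, which allows one measured node and arbitrarily many hidden ones. We are not aware of earlier topological conditions for it.

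Proposition \ref{pr:gram} below is a standard realization argument in the spirit of \cite{GW}. The existence of unitarily similar matrices with prescribed zeros is studied in \cite{AD}, whereas we need uniqueness. Several ideas come from the rigidity theory of bar frameworks: adding one vertex at a time, comparing tangent spaces at generic points \cite{Con,GTT}, and deducing global rigidity from redundant local rigidity \cite{Tan}. No theorem of that theory is used.

\section{Initial-Value Privacy of General Networks}

We normalize the noise by setting
\[
B=\Sigma^{-1/2}A\Sigma^{1/2},\qquad z=\Sigma^{-1/2}x_0,\qquad v=\Sigma^{-1/2}\mathbf 1 .
\]

\begin{proposition}\label{pr:gram}
In either model, the following holds for almost all $(A,\Sigma)$ and all $R,x_0$. A configuration $\theta'$ of the same model, on any strongly connected graph on $V$ with all self-loops, has the same output distribution as $\theta$ if and only if $R'=R$, $\sigma_s'=\sigma_s$ for $s\in S$, and
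\[
B'=QBQ^\top,\qquad z'=Qz\qquad\text{for some }Q\in\mathcal O_S .
\]
Consequently $\mathcal X(\theta)=\chi(\mathcal Q)$, where $\mathcal Q=\{Q\in\mathcal O_S:QBQ^\top\in L_G^+\}$ and
\begin{equation}\label{eq:chi}
\chi(Q)=Qx_0\ \text{ in (M1)},\qquad \chi(Q)_i=\frac{(Qz)_i}{(Qv)_i}\ \text{ in (M2)}.
\end{equation}
\end{proposition}

The infinitesimal version of $\mathcal Q$ is the linear space
\[
\mathcal F=\{K\in\mathcal K_S:[K,B]\in L_G\}.
\]

\begin{proposition}\label{pr:flex}
In either model and for almost all configurations, node $i$ is private with respect to $\emptyset$ whenever $Ke_i\ne0$ for some $K\in\mathcal F$. In particular, some node is private if there are fewer than $\binom{n-|S|}{2}$ zero positions.
\end{proposition}

The converse does not follow from a rank computation. Even when $\mathcal F=0$, the set $\mathcal Q$ may contain rotations far from $\Id$. The next section gives conditions that exclude them.

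\section{Topological Conditions for Generic Initial-Value Privacy}

\subsection{Transparent networks}

\begin{definition}\label{def:order}
Given an ordering of $V$ and a node $i\notin S$, let $X_i$ be the set of earlier nodes outside $S$ that are mutual with $i$. Let $Y_i$ be the set of earlier nodes that are not adjacent to $i$. The ordering is a \emph{matching order} if, for every $i\notin S$, the set $X_i$ can be matched into $Y_i$ along edges directed from $X_i$ to $Y_i$, and also along edges directed from $Y_i$ to $X_i$.
\end{definition}

\begin{definition}
A \emph{module} is a set $M\subset V\setminus S$ whose members all have the same in-neighbors outside $M$ and the same out-neighbors outside $M$. The network $(G,S)$ is \emph{transparent} if it has a matching order and no module contains two adjacent nodes.
\end{definition}

Call $B\in L_G$ \emph{generic} if its free entries are algebraically independent over $\mathbb Q$. Almost all matrices in $L_G$ are generic.

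\begin{theorem}\label{th:rigid}
Let $(G,S)$ be transparent and let $B\in L_G$ be generic. Let $H$ be a graph on $V$ with all self-loops and at most as many edges as $G$, such that $(H,S)$ has a matching order. If $Q\in\mathcal O_S$ and $QBQ^\top\in L_H$, then $Q$ is a signed permutation matrix.
\end{theorem}

Let $\operatorname{Aut}(G,S)$ be the group of automorphisms of $G$ that fix every node of $S$, viewed as permutation matrices.

\begin{theorem}\label{th:priv}
Let $(G,S)$ be transparent. In either model, the following statements hold for almost all $(A,\Sigma)$ and all $R,x_0$.
\begin{itemize}
\item[(i)] The configurations with the same output distribution as $\theta$ are exactly
\[
(\Pi A\Pi^\top,\ \Pi\Sigma\Pi^\top,\ R,\ \Pi x_0),\qquad \Pi\in\operatorname{Aut}(G,S).
\]
\item[(ii)] Suppose that the entries of $x_0$ are distinct. Then node $i\notin P$ is private with respect to $P$ if and only if some automorphism of $G$ fixes every node of $S\cup P$ and moves $i$.
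\item[(iii)] Let $H$ be strongly connected and as in Theorem \ref{th:rigid}. If a configuration of the same model on $H$ has the same output distribution as $\theta$, then $H$ and this configuration are obtained from $G$ and $\theta$ by relabeling unmeasured nodes.
\end{itemize}
\end{theorem}

Thus, in a transparent network, secret weights generically hide only what the symmetries of the graph hide. The eavesdropper always learns the initial values as an unordered list. By (iii), it does so even without knowing $G$, by taking a sparsest explanation among the networks that have a matching order.

\begin{corollary}\label{cor:tf}
Theorem \ref{th:priv} applies, for any nonempty $S$, in each of the following cases.
\begin{itemize}
\item[(a)] $G$ is bidirectional and triangle-free.
\item[(b)] $G$ has no mutual pair, and no module contains two adjacent nodes.
\end{itemize}
\end{corollary}

\noindent{\bf Example 2}. In a non-square rectangular grid measured at one corner, only the identity fixes the measured node. Generically, all weights and all initial values are therefore exposed, however large the grid is. In a ring with generic parameters, the eavesdropper learns $x_0$ up to the reflection through the measured node when $n\ge4$. Disclosing one node that the reflection moves then exposes all the others. $\blacksquare$

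\begin{remark}
Case (a) is nearly extremal in the number of edges. For even $n$, it includes the balanced complete bipartite network, which has $n^2/2$ edges apart from loops. By Proposition \ref{pr:flex}, every network with one measured node and more than $(n-1)(n+2)/2$ such edges generically has a private node.
\end{remark}

\begin{remark}
The recovery of $\theta$ uses only means and covariances, so it also holds for non-Gaussian white noises with these covariances. Genericity is a real restriction. Symmetric weights form a null set and are not covered. The same is true of consensus weights combined with equal noise levels.
\end{remark}

\subsection{Random networks}

Let $D(n,p)$ be the graph with all self-loops in which every other ordered pair is an edge independently with probability $p$. Let $G(n,p)$ be the bidirectional graph with all self-loops in which every unordered pair is mutual independently with probability $p$.

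\begin{theorem}\label{th:random}
Fix $\varepsilon>0$, let $G=D(n,p)$ with $p=p(n)$, and let $S=\{s\}$. In each case below, with probability tending to one as $n\to\infty$, the graph is strongly connected and the conclusion holds in both models.
\begin{itemize}
\item[(i)] Suppose $np-\log n\to\infty$ and $p\le1/2-\varepsilon$. Then, for almost all $(A,\Sigma)$ and all $R,x_0$, the output distribution determines $\theta$. No node is private.
\item[(ii)] Suppose $p\ge1/2+\varepsilon$. Then, for almost all configurations, every node $i\ne s$ is private with respect to every set $P$ that omits $i$ and at least one other unmeasured node.
\end{itemize}
The same holds for $G(n,p)$ with fixed $p\in(0,1/2)$ in (i) and fixed $p\in(1/2,1)$ in (ii).
\end{theorem}

The condition $np-\log n\to\infty$ is the one under which $D(n,p)$ is strongly connected with probability tending to one \cite{Pal}. So the theorem covers this whole regime, apart from the densities within $\varepsilon$ of $1/2$.

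\section{Conclusions}

Under repeated runs, process noise can reveal the model of a network to an eavesdropper who measures a single node. In transparent networks, which include all bidirectional triangle-free ones, it generically reveals everything except the symmetries of the graph. In random networks, secret weights begin to protect the initial values at density $1/2$. We have not characterized all networks for which the conclusion of Theorem \ref{th:priv} holds. That question, the case of symmetric weights, and the number of runs needed for an accurate attack remain open.

\appendix

\section{Proof of Proposition \ref{pr:gram}}

We first show that, for almost all $(A,\Sigma)$, some positive multiple of $B$ is generic. In (M1) this is clear, since $B=A$. In (M2), fix $s\in S$. We have $Bv=v$. By the Perron--Frobenius theorem, $(c,A,\Sigma)\mapsto(cB,\sigma_s)$, $c>0$, is a diffeomorphism onto $L_G^+\times(0,\infty)$: the Perron root gives $c$, and the Perron vector with $v_s=1/\sigma_s$ gives $\Sigma$. The claim follows from Fubini's theorem. All properties of generic matrices used below are unchanged by positive scaling, so we treat $B$ as generic from now on.

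Since $G$ has all self-loops and every node has a path to $S$, the pair $(B,C)$ is observable by Lin's theorem \cite{Lin}. Put $D=\operatorname{diag}(\sigma_s)_{s\in S}$. The state $\xi_t=\Sigma^{-1/2}x_t$ starts at $z$ and has state matrix $B$, unit noise covariance and output $y_t=DC\xi_t+\omega_t$. Hence $\Cov(y_0)=R$, and for $0\le t,u\le n$,
\[
\Cov(y_{t+1},y_{u+1})-\Cov(y_t,y_u)=DCB^t(B^\top)^uC^\top D .
\]
The case $t=u=0$ gives $D$. With $O_t=[C;CB;\ldots;CB^t]$, the remaining cases give $O_nO_n^\top$.

If $\theta'$ has the same output distribution, it follows that $O_n'=O_nQ^\top$ for an orthogonal $Q$. The first block row shows that $Q\in\mathcal O_S$. The other block rows give $O_{n-1}Q^\top B'=O_{n-1}BQ^\top$, and the means give $O_{n-1}Q^\top z'=O_{n-1}z$. As $O_{n-1}$ has rank $n$, we obtain $B'=QBQ^\top$ and $z'=Qz$. Conversely, under these relations $Q\xi_t$ has the distribution of $\xi_t'$ and produces the same outputs.

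It remains to recover $\Sigma'$. In (M1) we have $\Sigma'=\Sigma$. In (M2), $B'$ is nonnegative, irreducible and similar to $B$, so its Perron root is $1$, with eigenvector $Qv$. Since $(Qv)_s=v_s>0$, this vector is positive. Thus $A'\mathbf 1=\mathbf 1$ and $\sigma'_s=\sigma_s$ hold exactly when $v'=Qv$. In both models, each $Q\in\mathcal Q$ therefore defines one configuration, whose initial state is (\ref{eq:chi}).

\section{Proof of Proposition \ref{pr:flex}}\label{app:flex}

Consider the map $\Psi(Q,\tilde B)=Q^\top\tilde BQ$ on $\mathcal O_S\times L_G$. Its differential at $(\Id,\tilde B)$ is $(K,b)\mapsto b-[K,\tilde B]$. Its rank at $(Q,\tilde B)$ does not depend on $Q$ and is maximal for generic $\tilde B$. So $\Psi$ has constant rank near $(\Id,B)$. The fibre $\Psi^{-1}(B)$ consists of the pairs $(Q,QBQ^\top)$ with $QBQ^\top\in L_G$, and positivity is an open condition. By the constant rank theorem, $\mathcal Q$ is a manifold near $\Id$, with tangent space $\mathcal F$.

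The differential of $\chi$ at $\Id$ is
\begin{equation}\label{eq:Gamma}
\Gamma(K)=\sigma Kz\ \text{ in (M1)},\qquad
\Gamma(K)_i=\frac{(Kz)_iv_i-z_i(Kv)_i}{v_i^2}\ \text{ in (M2)}.
\end{equation}
If $Ke_i\ne0$, then row $i$ of $K$ is nonzero while $K_{ii}=0$. In both models $\Gamma(K)_i$ is then a nonzero linear function of $z$. For almost all $z$, the coordinate $\chi_i$ is therefore not constant on $\mathcal Q$, and node $i$ is private. Finally, $\dim\mathcal K_S=\binom{n-|S|}2$, and each zero position imposes one linear equation in the definition of $\mathcal F$.

\section{Proof of Theorem \ref{th:rigid}}

We use the following identity. If one node $i$ is appended to a node set $W$, and
\[
B=\begin{bmatrix}B_W&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}K_W&x\\-x^\top&0\end{bmatrix},
\]
then
\begin{equation}\label{eq:split}
[K,B]=\begin{bmatrix}[K_W,B_W]&-B_Wx\\-x^\top B_W&0\end{bmatrix}.
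\end{equation}

\begin{lemma}\label{lem:relax}
Suppose that $(G,S)$ has a matching order and that $B\in L_G$ is generic. Let $\mathcal P$ be a partition of $V$ in which every node of $S$ is a singleton, and let $I\ne J$ be two of its blocks. If $K$ is skew-symmetric and block diagonal for $\mathcal P$, and $[K,B]$ vanishes at all zero positions outside $I\times J$, then $K=0$.
\end{lemma}

\begin{proof}
Call the zero positions outside $I\times J$ \emph{retained}. The assertion is that a matrix with entries linear in $B$, with integer coefficients, has full column rank. It therefore suffices to prove it for one $B\in L_G$. We do this for the successive initial segments of the matching order, with $\mathcal P$ restricted to each segment. The case of one node is trivial.

Let $W$ be the set of predecessors of $i$, and use (\ref{eq:split}) with $B_W$ generic. The induction hypothesis gives $K_W=0$. The vector $x$ is supported on the set $U$ of nodes of $W$ in the block of $i$. If $i\in S$, then $U=\emptyset$ and we are done. Otherwise $U\cap S=\emptyset$, and the remaining equations are
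\[
(B_Wx)_j=0\ \text{ if $(j,i)$ is retained},\qquad
(B_W^\top x)_j=0\ \text{ if $(i,j)$ is retained}.
\]
Again it suffices to find one $B_W$ for which they force $x=0$.

Suppose first that $i\notin J$. Then all zero positions $(j,i)$ are retained, and so are the zero positions $(i,j)$ with $j\in U$. Let $\mu:X_i\to Y_i$ be a matching along edges from $k$ to $\mu(k)$, and take
\[
B_W=\Id+\sum_{k\in X_i}e_{\mu(k)}e_k^\top .
\]
Let $j\in U\setminus X_i$, so that $j$ is not mutual with $i$. If $(i,j)$ is a zero position, then $x_j=(B_W^\top x)_j=0$. If not, then $(j,i)$ is a zero position and $j\notin Y_i$, so $x_j=(B_Wx)_j=0$. Hence $x$ is supported on $X_i$. For $k\in X_i$ we now get $x_k=(B_Wx)_{\mu(k)}=0$.

If $i\in J$, then $i\notin I$. All zero positions $(i,j)$ are retained, and so are the zero positions $(j,i)$ with $j\in U$. The transposed argument applies, with the matching directed from $Y_i$ to $X_i$.
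\end{proof}

We now prove the theorem. Put $B'=QBQ^\top$. Call $I\subset V$ \emph{closed} if $Q\R^I$ is a coordinate subspace. Since $Q$ is orthogonal, intersections and complements of closed sets are closed. The minimal nonempty closed sets thus form a partition $\mathcal P$, in which each node of $S$ is a singleton. After relabeling the unmeasured nodes of $H$, we may assume that $Q$ is block diagonal for $\mathcal P$, with blocks $Q_I$. We must show that all blocks are singletons. Let $\mathcal K$ be the space of skew-symmetric matrices that are block diagonal for $\mathcal P$.

\medskip\noindent{\bf Step 1.} \emph{We have $Q^\top L_HQ\subset L_G+[\mathcal K,B]$, the graphs $G$ and $H$ have equally many edges, and $B'$ is generic in $L_H$.}

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $B$ and $Q$. The free entries of $B$ extend to a transcendence basis of $\mathbb F$. For each free position $(i,j)$ of $G$, there is hence a derivation $\partial_{ij}$ of $\mathbb F$ with $\partial_{ij}B=e_ie_j^\top$, where derivations act entrywise. Differentiating $Q^\top Q=\Id$ shows that $K_{ij}:=Q^\top\partial_{ij}Q$ lies in $\mathcal K$. Derivations preserve zero entries, so
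\begin{equation}\label{eq:der}
\partial_{ij}B'=Q\big(e_ie_j^\top+[K_{ij},B]\big)Q^\top\in L_H .
\end{equation}
These matrices are linearly independent over $\R$. Indeed, if $\sum c_{ij}\partial_{ij}B'=0$, then $K=\sum c_{ij}K_{ij}$ satisfies $[K,B]=-\sum c_{ij}e_ie_j^\top\in L_G$. Lemma \ref{lem:relax} gives $K=0$, and then all $c_{ij}$ vanish. Since $\dim L_H\le\dim L_G$, the matrices (\ref{eq:der}) are a basis of $L_H$. This proves the first two claims.

Suppose that a nonzero rational polynomial $f$ vanishes at the free entries of $B'$, and choose it of least degree. Applying the derivations shows that its gradient at $B'$ is orthogonal to a basis of $L_H$. So all partial derivatives of $f$ vanish at $B'$, which contradicts minimality.

\medskip\noindent{\bf Step 2.} \emph{For blocks $I\ne J$, let $L_G^{IJ}$ and $L_H^{IJ}$ be the spaces of $I\times J$ submatrices of $L_G$ and $L_H$. Then}
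\begin{equation}\label{eq:block}
Q_IL_G^{IJ}Q_J^\top=L_H^{IJ}.
\end{equation}

Let $Z\in L_H$ be supported on $I\times J$. Then so is $Q^\top ZQ$. By Step 1, $Q^\top ZQ=b+[K,B]$ with $b\in L_G$ and $K\in\mathcal K$. Hence $[K,B]$ vanishes at the zero positions of $G$ outside $I\times J$. Lemma \ref{lem:relax} gives $K=0$, so $Q^\top ZQ\in L_G$. This is one inclusion. For the other, repeat Step 1 and this argument with $(H,B',Q^\top)$ in place of $(G,B,Q)$. This is allowed because $B'$ is generic, $H$ has a matching order, and the numbers of edges agree.

\medskip\noindent{\bf Step 3.} \emph{Every block $I$ with $|I|\ge2$ is a module of $G$.}

Fix a block $J\ne I$. Divide $I$ into classes, putting two nodes together if their rows have the same free positions in $J$ for $G$. Let $\mathcal S_G$ be the space of symmetric $I\times I$ matrices $M$ with $ML_G^{IJ}\subset L_G^{IJ}$. The inclusion says that, whenever $M_{uw}\ne0$, the free positions of row $w$ in $J$ are among those of row $u$. By symmetry, $\mathcal S_G$ consists of all symmetric matrices that are block diagonal for the classes. Its minimal nonzero invariant subspaces are exactly the coordinate subspaces of the classes.

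The same description holds for $\mathcal S_H$, and (\ref{eq:block}) gives $\mathcal S_H=Q_I\mathcal S_GQ_I^\top$. So $Q$ maps the coordinate subspace of each class onto a coordinate subspace. Each class is therefore closed, and by minimality $I$ is a single class. The transposed argument with $L_G^{JI}$ does the same for columns. As $J$ was arbitrary, $I$ is a module.

\medskip\noindent{\bf Step 4.} Suppose $|I|\ge2$. By Step 3 and transparency, $I$ contains no adjacent nodes. Thus $B_{II}$ is diagonal, with distinct diagonal entries. Then $B'_{II}=Q_IB_{II}Q_I^\top$ is symmetric. Since $B'$ is generic, no two of its nonzero entries are equal, so $B'_{II}$ is diagonal as well. It follows that $Q_I$ is a signed permutation matrix. Every singleton in $I$ is then closed, which contradicts minimality. This completes the proof.

\section{Proof of Theorem \ref{th:priv}}

Let $\theta'$ be a configuration on $H$ with the same output distribution as $\theta$, where $H=G$ in part (i). By Proposition \ref{pr:gram} and Theorem \ref{th:rigid}, $B'=QBQ^\top$ with $Q=\Pi\operatorname{diag}(d_1,\ldots,d_n)$, where $\Pi$ is a permutation matrix and $d_i=\pm1$. Positivity of the weights gives $d_i=d_j$ for adjacent nodes. As $G$ is connected and $d_s=1$ for $s\in S$, we get $Q=\Pi$. Comparing the supports of $B$ and $B'$ shows that $\Pi$ maps $G$ onto $H$.

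By the last paragraph of Appendix A, $\Sigma'=\Pi\Sigma\Pi^\top$. Hence $A'=\Pi A\Pi^\top$ and $x_0'=\Pi x_0$. Conversely, relabeling unmeasured nodes does not change the outputs. This proves (i) and (iii). If the entries of $x_0$ are distinct, then $(\Pi x_0)_j=x_{j,0}$ exactly when $\Pi$ fixes $j$, which proves (ii).

\section{Proof of Corollary \ref{cor:tf}}

In case (b) all sets $X_i$ are empty, so every ordering is a matching order. Case (a) follows from the next two lemmas.

\begin{lemma}\label{lem:mod}
A bidirectional network with a matching order is transparent.
\end{lemma}

\begin{proof}
Suppose that a module $M$ contains adjacent nodes. Let $i$ be the earliest node of $M$ that has an earlier neighbor $k\in M$. Then $k\in X_i$. Its partner $j\in Y_i$ is adjacent to $k$ but not to $i$, so $j\in M$. Now $j$ and $k$ are adjacent nodes of $M$ that both precede $i$, a contradiction.
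\end{proof}

\begin{lemma}\label{lem:tf}
A connected bidirectional triangle-free graph has a matching order for every nonempty $S$.
\end{lemma}

\begin{proof}
Enlarging $S$ preserves matching orders, so let $S=\{s\}$. View $G$ as a simple undirected graph, with $N(\cdot)$ denoting neighborhoods. It suffices to find a node $i\ne s$ such that $G-i$ is connected and $N(i)\setminus\{s\}$ can be matched into the non-neighbors of $i$. We then put $i$ last and use induction.

Root the block-cut tree of $G$ at $s$, or at the block containing $s$ if $s$ is not a cut node. Let $D$ be a block without descendants, and let $r$ be its node nearest to $s$. The nodes of $D\setminus\{r\}$ differ from $s$, are not cut nodes, and have all their neighbors in $D$. Moreover, either $r=s$ or $r$ has a neighbor outside $D$. Let $d$ be the least degree of a node in $D\setminus\{r\}$.

Suppose that $i\in D\setminus\{r\}$ has degree $d$ and that the required matching does not exist. As there are no triangles, $N(i)$ contains no edge. By Hall's theorem, some nonempty $X\subset N(i)\setminus\{s\}$ has $|N(X)\setminus\{i\}|<|X|$. Since $i\in N(X)$, this reads
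\[
|N(X)|\le|X|\le d .
\]
We cannot have $X=\{r\}$, because then $r\ne s$ would have at least two neighbors. So $X$ contains some $k\ne r$, and $|N(k)|\ge d$. It follows that $X=N(i)$ and $N(X)=N(k)\subset D$. This excludes $r\in X$. Thus all neighbors of $i$ lie in $D\setminus\{r\}$, have degree $d$, and have the same neighborhood $N(k)$.

If the matching does not exist for $k$ either, the same argument shows that all nodes of $N(k)$ lie in $D\setminus\{r\}$ and have neighborhood $N(i)$. Then $N(i)\cup N(k)$ is a component of $G$ that avoids $r$, which is impossible. Hence $i$ or $k$ is the required node.
\end{proof}

\section{Proof of Theorem \ref{th:random}}

Strong connectivity follows from \cite{Pal}, and is immediate for the dense graphs. We use two elementary tools.

\medskip\noindent\emph{Greedy matching.} Let $X,Y$ be disjoint with $|Y|\ge|X|+h$. Suppose that the pairs in $X\times Y$ are present independently, each with probability at least $q$. Matching the nodes of $X$ one at a time always leaves at least $h$ candidates. So $X$ can be matched into $Y$ except with probability at most $|X|e^{-qh}$.

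\medskip\noindent\emph{Grouping.} In each case below we call certain nodes of an ordering \emph{bad}, depending only on the subgraph on that node and its predecessors. We verify two properties.
\begin{itemize}
\item[(G1)] The subgraph on any prescribed set containing $s$ has an ordering without bad nodes, with probability at least a constant $c>0$.
\item[(G2)] For fixed $r$, in any prescribed ordering of $V$, with probability tending to one no node after position $(n-1)/r$ is bad.
\end{itemize}
Take $r$ sets of size $\lfloor(n-1)/r\rfloor+1$ that have only $s$ in common. Their subgraphs are independent. By (G1), one of them can be ordered without bad nodes, except with probability $(1-c)^r$. By (G2) and a union bound over the $r$ sets, the other nodes can then be appended. Letting $n\to\infty$ and then $r\to\infty$ shows that $V$ has an ordering without bad nodes, with probability tending to one.

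\medskip\noindent\emph{Proof of part (i) for $D(n,p)$.} Call $i$ bad if one of the two matchings of Definition \ref{def:order} is missing. Here we do not exclude $s$ from $X_i$, which only strengthens the requirement. Let $i$ have $m\ge m_0$ predecessors. We work either with the original distribution, or conditionally on there being no mutual pair among the first $m_0$ nodes. In both cases the unordered pairs are independent, and each edge has probability at least $p/(1+p)\ge p/2$.

The sets $X_i,Y_i$ are independent of the edges among the predecessors. Also $\mathbb E|X_i|=mp^2$, and $|Y_i|-|X_i|$ is a sum of $m$ independent variables in $[-1,1]$, each with mean $1-2p\ge2\varepsilon$. By Hoeffding's inequality and greedy matching with $h=\varepsilon m$, node $i$ is bad with probability at most
\[
\beta_m=e^{-\varepsilon^2m/2}+2mp^2e^{-\varepsilon pm/2}.
\]
We have $\sum_{m\ge a/p}\beta_m\le\tau(a)$, where $\tau$ does not depend on $p$ and $\tau(a)\to0$ as $a\to\infty$. Since $np\to\infty$, this gives (G2). Fix $a$ with $\tau(a)\le1/2$ and put $m_0=\lceil a/p\rceil$. The first $m_0$ nodes contain no mutual pair with probability $(1-p^2)^{\binom{m_0}2}\ge e^{-(a+1)^2}$, and then none of them is bad. This gives (G1) with $c=e^{-(a+1)^2}/2$. So a matching order exists with probability tending to one.

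Next put $\lambda=p(1-p)$. The hypotheses imply $\eta:=ne^{-\lambda(n-1)}\to0$. For $\ell\ge2$, any $\ell$ given ordered pairs are all edges or all non-edges with probability
\[
p^\ell+(1-p)^\ell\le(1-2\lambda)^{\ell/2}\le e^{-\lambda\ell}.
\]
The expected number of modules of size $m$, $2\le m\le n-1$, is thus at most
\[
\tbinom nm e^{-2\lambda m(n-m)}\le\eta^{\min(m,n-m)} .
\]
A permutation moving $k$ nodes moves at least $k(n-1)$ ordered pairs of distinct nodes, so it is an automorphism with probability at most $e^{-\lambda k(n-1)}$. There are at most $n^k$ such permutations. Summing over $m$ and $k$, with probability $1-O(\eta)$ there is no module of size at least two and no nontrivial automorphism. Theorem \ref{th:priv} now gives (i).

\medskip\noindent\emph{Proof of part (i) for $G(n,p)$.} Call $i\ne s$ bad if the matching of Definition \ref{def:order} is missing. Split the predecessors of $i$ by the parity of their positions, and match each part of $X_i$ into the part of $Y_i$ of opposite parity. Since $p<1/2$ is fixed, Hoeffding's inequality and greedy matching bound the failure probability by $c_1e^{-c_2m}$, with positive constants depending only on $p$. This gives (G2).

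For (G1), list $s$ first. Condition on the first $m_0$ nodes inducing the complete bipartite graph between the two parities, an event of constant probability. This removes no edge between the parities, so the bound still holds for $m\ge m_0$. Its sum is at most $1/2$ if $m_0$ is a large constant. By Lemma \ref{lem:tf}, the first $m_0$ nodes can be reordered so that none of them is bad. Hence a matching order exists with probability tending to one, and Lemma \ref{lem:mod} gives transparency. With probability tending to one the graph also has no nontrivial automorphism \cite{ER}, and Theorem \ref{th:priv} applies.

\medskip\noindent\emph{Proof of part (ii).} The argument is the same for both random graphs. Consider orderings that begin with $s$ and a node $k$, and call $k$ bad if it is not mutual with $s$. For a later node $i$, let $X$ and $Y$ be its predecessors outside $\{s,k\}$ that are, respectively, mutual with $i$ and not adjacent to $i$. The node $i$ is bad unless one of the following holds:
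\begin{itemize}
\item $i$ is mutual with all its predecessors;
\item there are distinct nodes $\mu(j)$, $j\in Y\cup\{s,k\}$, and $\mu'(s),\mu'(k)$, all in $X$, each mutual with its argument.
\end{itemize}
Let $i$ have $m$ predecessors. Except with probability exponentially small in $m$, we have $|X|-|Y|\ge\varepsilon(m-2)$, and both $s$ and $k$ are mutual with at least four nodes of $X$. Reserve two such nodes for each, and match $Y$ greedily into the rest with $q=1/4$. So $i$ is bad with probability at most $c_1e^{-c_2m}$, with positive constants depending only on $\varepsilon$. This gives (G2). For $m\ge m_0$, the bound persists conditionally on the first $m_0$ nodes being pairwise mutual, an event of probability at least $2^{-m_0^2}$. A large constant $m_0$ gives (G1). We may therefore fix an ordering without bad nodes.

We claim that, for generic $B$, the entries of $[K,B]$ at the zero positions are linearly independent functions of $K\in\mathcal K_{\{s,k\}}$. Use induction along the ordering, and (\ref{eq:split}). It suffices to find one $B_W$ for which the forms $(B_Wx)_j$ and $(B_W^\top x)_j$ belonging to the new zero positions are independent on $\R^{W\setminus\{s,k\}}$. If there are any such positions, take
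\[
B_W=\Id+\sum_{j\in Y\cup\{s,k\}}e_je_{\mu(j)}^\top+\sum_{j\in\{s,k\}}e_{\mu'(j)}e_j^\top .
\]
A node $j\in Y$ contributes the forms $x_j+x_{\mu(j)}$ and $x_j$. A node $j\in\{s,k\}$ contributes at most $x_{\mu(j)}$ and $x_{\mu'(j)}$. Any other node $j\notin X$ contributes only $x_j$. These forms are independent, which proves the claim.

Let $w\in\R^{V\setminus\{s,k\}}$. By the claim, we can add an element of $\mathcal K_{\{s,k\}}$ to $we_k^\top-e_kw^\top$ so as to obtain $K\in\mathcal F$. This $K$ has $Ke_k=w$. We now examine the map $\Gamma$ of (\ref{eq:Gamma}) on $\mathcal F$. It depends linearly on $z$ and takes values in $\R^{V\setminus\{s\}}$.

In (M1), $\Gamma$ has rank $n-2$ at $z=e_k$, and hence rank at least $n-2$ for almost all $z$. Its image is then the hyperplane of $\R^{V\setminus\{s\}}$ orthogonal to $z$. In (M2), at $z=e_k$ we have $\Gamma(K)_u=w_u/v_u$ for $u\ne s,k$, and $\Gamma(K)_k=w^\top v/v_k^2$. Its image is the hyperplane
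\[
v_k^2\gamma_k=\sum_{u\ne s,k}v_u^2\gamma_u ,
\]
all of whose coefficients are nonzero.

In both models it follows that, for almost all $z$ and every $j\ne s$, the coordinates of $\Gamma$ outside $\{s,j\}$ map $\mathcal F$ onto $\R^{V\setminus\{s,j\}}$. By Appendix \ref{app:flex}, the same coordinates of $\chi$ form a submersion on $\mathcal Q$ at $\Id$. Given $i\notin\{s,j\}$, there is thus a point of $\mathcal X(\theta)$ that differs from $x_0$ at $i$ and agrees with it outside $\{i,j\}$. This proves (ii).

\end{document}
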